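# Kernel Projected Wasserstein Distance and the Embedding Dimension of Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel projected Wasserstein (KPW) distance compares two distributions after mapping them into $\mathbb R^d$ by the best projector in the unit ball of a vector-valued reproducing kernel Hilbert space. We ask how large $d$ must be for it to retain a fixed fraction of the $p$-Wasserstein distance between all distributions on a compact data manifold. For every manifold and every $p>1$, the answer is exactly the smooth embedding dimension, even though the projector may depend on the pair being compared. Thus the usual choice $p=2$, $d=3$ suffices on a torus and fails on a Klein bottle. The proof constructs two samples, differing in one point, on which every non-embedding loses a factor polynomial in the sample size. On the same samples the KPW objective has local maxima indexed by isotopy classes of embeddings. For data on a torus every knot type occurs, and these local maxima can be arbitrarily far from optimal.

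## 1 INTRODUCTION

Two-sample tests built on the Wasserstein distance use the geometry of the sample space, but they scale poorly with its dimension. A common remedy is to map both samples into a low-dimensional space before comparing them. The remedy is most attractive when the data lie on a low-dimensional manifold, as is often assumed for images and poses.

Wang, Gao and Xie (2022) choose the map from the unit ball of an $\mathbb R^d$-valued reproducing kernel Hilbert space (RKHS), so as to maximize the projected distance. The result is the KPW distance. They compute it by local search with the quadratic cost, fix $d=3$ in their main experiments, and leave the choice of $d$ open. Their discriminative property does not guide this choice, since it holds for every $d$.

In this paper, we ask for which $d$ the projection is *lossless*, meaning that the KPW distance is at least a constant multiple of the Wasserstein distance for all pairs of distributions on the data manifold $M$. If one projector embeds $M$, it serves all pairs at once. The converse is not evident, because the projector is fitted to each pair and could place its self-intersections where they do no harm. Indeed, we exhibit three non-injective maps that are jointly lossless. Nevertheless, the converse holds for the KPW distance. Our contributions are the following.

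- For $p>1$, the KPW distance is lossless if and only if $M$ embeds smoothly in $\mathbb R^d$. Otherwise the loss is polynomial in the sample size (Theorem 1).
- A single pair of samples, independent of the kernel, defeats all smooth non-embeddings at once whenever $d<2\dim M$ (Theorem 2).
- Given finitely many isotopy classes of embeddings, the KPW problem on these samples has a local maximum in each of them once the samples are large. On a torus with $d=3$, a knot of bridge number $b$ gives a local maximum worth at most $C/b$ times the optimum (Theorem 3 and Corollary 2).

**Related Work.** Comparisons with the Wasserstein distance have mostly concerned linear projections of measures on a Euclidean space or ball. Bayraktar and Guo (2021), Kitagawa and Takatsu (2023) and Hopper (2024) prove failures of bi-Lipschitz equivalence. Bobkov and Götze (2024), Carlier et al. (2025), Niles-Weed and Shkrob (2026) and Zighem (2026) study the Hölder comparisons that replace it. We do not improve their exponents. We treat arbitrary manifolds and infinite-dimensional classes of nonlinear maps, and we decide exactly when equivalence holds.

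For the KPW distance with $d=1$, Wang, Boedihardjo and Xie (2025) prove sharp sample complexity and NP-hardness, and report that local search is sensitive to initialization. Section 4 gives a topological source of such sensitivity.

We borrow several ideas. For $p>1$, a small mass can be absorbed cheaply by a connected background, as in the example of Zighem (2026); see also Hopper (2024). That one embedding preserves all distances up to constants is classical, and Baraniuk and Wakin (2009) give quantitative versions. Our construction on surfaces uses the tree–cotree decomposition (Eppstein, 2003). Finding an optimizer in each knot class by means of a barrier is familiar from knot energies (Freedman et al., 1994).

Section 2 fixes the setting, Section 3 determines the threshold for $d$, and Section 4 studies local maxima. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

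## 2 PROBLEM SETUP

Let $M\subset\mathbb R^D$ be a compact connected smooth submanifold of dimension $r\ge1$, possibly with boundary. We call $M$ *closed* if its boundary is empty. We write $|\cdot|$ for the Euclidean norm and
$$W_p(\mu,\nu)=\Big(\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^p\,\mathrm d\pi\Big)^{1/p},$$
where $\Pi(\mu,\nu)$ is the set of couplings. Samples $x^n,y^n$ have empirical distributions $\hat\mu_n,\hat\nu_n$.

**Definition 1 (KPW Distance).** Let $\mathcal H$ be an $\mathbb R^d$-valued RKHS with kernel $K$ and unit ball $\mathcal F$. Then
$$\mathcal{KP}W_p(\mu,\nu)=\sup_{f\in\mathcal F}W_p(f\#\mu,f\#\nu).$$

The quantity used by Wang, Gao and Xie (2022) is the $p$-th power of this one.

**Definition 2 (Lossless Class).** A class $\mathcal G$ of maps $M\to\mathbb R^d$ is *lossless* if there is $c>0$ such that
$$\sup_{f\in\mathcal G}W_p(f\#\mu,f\#\nu)\ge c\,W_p(\mu,\nu)$$
for all probability measures $\mu,\nu$ on $M$. The KPW distance is lossless if $\mathcal F$ is.

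**Definition 3 (Embedding Dimension).** An *embedding* is an injective $C^1$ map whose differential is everywhere injective. The *embedding dimension* $e(M)$ is the least $d$ for which an embedding $M\to\mathbb R^d$ exists.

Let $\|f\|_{C^2}$ be the least $L$ such that $|f|\le L$ on $M$, $f$ is $L$-Lipschitz on $M$, and $|(f\circ\gamma)''|\le L$ along every unit-speed geodesic $\gamma$. All statements about the KPW distance use the following assumption.

**Assumption 1.** The restrictions to $M$ of the elements of $\mathcal H$ are $C^2$ and are dense in $C^1(M,\mathbb R^d)$. Moreover, $L:=\sup_{f\in\mathcal F}\|f\|_{C^2}<\infty$.

In particular $\mathcal{KP}W_p\le LW_p$, so losslessness means bi-Lipschitz equivalence.

**Remark 1.** Assumption 1 holds for $K(x,x')=e^{-|x-x'|^2/(2\sigma^2)}P$ with $P\succ0$. Derivative evaluations are uniformly bounded functionals on this RKHS. The RKHS also contains $e^{-|x|^2/(2\sigma^2)}$ times every polynomial map (Steinwart and Christmann, 2008, Sections 4.3–4.4), and these maps are dense in $C^1(M,\mathbb R^d)$. This covers the choice $P=(1-\rho)\mathbf 1\mathbf 1^{\mathrm T}+\rho I_d$, $0<\rho\le1$, of Wang, Gao and Xie (2022).

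If $M$ is closed, put $M_0=M$. Otherwise, obtain $M_0$ by removing an open collar of the boundary, so that $M_0$ is a diffeomorphic copy of $M$ in its interior. We measure the global and infinitesimal contraction of a map by
$$\lambda(f)=\inf_{x\ne y\in M}\frac{|f(x)-f(y)|}{|x-y|},\qquad \lambda_0(f)=\min_{x\in M_0,\ v\in T_xM,\ |v|=1}|f'(x)v|.$$
By compactness, a $C^1$ map is an embedding exactly when $\lambda(f)>0$.

## 3 CHOOSING THE PROJECTED DIMENSION

Unless stated otherwise, $1<p<\infty$ and
$$\kappa=\frac{p-1}{r(5p+4r-4)}.$$

**Theorem 1 (Exact Threshold).** *The distance $\mathcal{KP}W_p$ is lossless on $M$ if and only if $d\ge e(M)$. If $d<e(M)$, then for all large $n$ there are samples $x^n,y^n$ on $M$, differing in exactly one point, such that*
$$\mathcal{KP}W_p(\hat\mu_n,\hat\nu_n)\le CL\,n^{-\kappa}\,W_p(\hat\mu_n,\hat\nu_n).$$
*The samples and the constant $C$ depend only on $M$, $p$ and, for the samples, $n$.*

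The threshold therefore does not depend on the bandwidth, on $P$, or on the position of $M$ in $\mathbb R^D$. Theorem 1 follows from Whitney's bound $e(M)\le2r$ and the next result, in which no kernel appears.

**Theorem 2 (Samples That Detect Embeddings).** *Let $r\ge2$. There is a constant $C=C(M,p)$ such that, for all large $n$, there are samples $x^n,y^n$ on $M$, differing in exactly one point, for which the ratio*
$$J_n(f)=\frac{W_p(f\#\hat\mu_n,f\#\hat\nu_n)}{W_p(\hat\mu_n,\hat\nu_n)}$$
*has the following properties for every $d$ and every $f\in C^2(M,\mathbb R^d)$.*

*(a) We have $\lambda(f)\le J_n(f)\le C\lambda_0(f)+C\|f\|_{C^2}\,n^{-\kappa}$.*

*(b) If $d<2r$ and $f|_{M_0}$ is not an embedding, then $J_n(f)\le C\|f\|_{C^2}\,n^{-\kappa}$.*

The proof is in Appendix B. The samples fill two connected sets $A$ and $B$ at distance of order $\delta$, and one point is moved from $A$ to $B$. Since $p>1$, that point can be relayed almost freely inside either set. The projected cost is then governed by the single narrowest gap between $f(A)$ and $f(B)$.

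The main difficulty is that a non-embedding may have just one double point, which it could place where $A$ does not meet $B$. When $d<2r$, however, the two sheets through a double point share a tangent direction. They stay close along that direction over a length much greater than $\delta$. We interlace $A$ and $B$ at random so that every such near-contact brings a point of $A$ next to a point of $B$.

For general classes of projectors, Theorem 2 says that fitting the projector to the data cannot replace a single good projector.

**Corollary 1 (Arbitrary Smooth Classes).** *Let $M$ be closed, $r\ge2$ and $d<2r$. A class of maps that is bounded in $C^2(M,\mathbb R^d)$ is lossless if and only if it contains an embedding.*

The next proposition shows that $d<2r$ is needed in Corollary 1, and that $p>1$ is needed in Theorem 1.

**Proposition 1 (Necessity of the Hypotheses).**

*(a) There are three smooth maps $S^r\to\mathbb R^{2r}$, none of them injective, that form a lossless class for every $p\in[1,\infty)$.*

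*(b) If $p=1$, $M$ is closed and $d\ge r+1$, then the KPW distance is lossless.*

Thus Corollary 1 fails at $d=2r$, exactly where Whitney's theorem supplies an embedding. This is why Theorem 1 has no gap.

## 4 LOCAL MAXIMA OF THE KPW PROBLEM

Computing the KPW distance between the samples of Theorem 2 amounts to maximizing $J_n$ over $\mathcal F$. The representer theorem of Wang, Gao and Xie (2022) reduces this problem to the unit sphere of
$$\mathcal S_n=\operatorname{span}\{K(\cdot,z)a:\ z\in x^n\cup y^n,\ a\in\mathbb R^d\}.$$
When embeddings exist, the topology of the space of embeddings shows up in this problem. An *isotopy class* is a connected component of the set of embeddings in $C^1(M,\mathbb R^d)$.

**Theorem 3 (A Local Maximum in Every Isotopy Class).** *Let $M$ be closed, $r\ge2$ and $e(M)\le d<2r$. Let $\mathcal E_1,\dots,\mathcal E_N$ be distinct isotopy classes. There is $c>0$ such that the following holds for all large $n$.*

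*Each $\mathcal E_i$ contains a local maximizer $f_i$ of $J_n$ on $\mathcal F$, which lies on the unit sphere of $\mathcal S_n$ and satisfies $J_n(f_i)\ge c$. Every continuous path in $\mathcal F$ that starts at $f_i$ and leaves $\mathcal E_i$ passes through a point where $J_n\le CLn^{-\kappa}$.*

The samples do not depend on the chosen classes. If there are infinitely many classes, the number of separated local maxima therefore tends to infinity with $n$. This already happens for $d=3$.

**Corollary 2 (Knotted Local Maxima).** *Let $M$ be diffeomorphic to $S^1\times S^1$, let $\Gamma\subset M$ correspond to $S^1\times\{1\}$, and let $d=3$. For every smooth knot type $\mathcal K$ and all large $n$, the KPW problem has a local maximizer $f_{\mathcal K}\in\mathcal S_n$ that embeds $M$, maps $\Gamma$ to a knot of type $\mathcal K$, and satisfies*
$$W_p(f_{\mathcal K}\#\hat\mu_n,f_{\mathcal K}\#\hat\nu_n)\le\frac{C}{b(\mathcal K)}\,\mathcal{KP}W_p(\hat\mu_n,\hat\nu_n).$$
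*Here $b(\mathcal K)$ is the bridge number, which can be arbitrarily large, and $C$ depends on neither $\mathcal K$ nor $n$.*

Both results are proved in Appendix C.

**Remark 2 (Entropic Regularization).** The entropic term used by Wang, Gao and Xie (2022), with weight $\eta$, changes the transport cost by at most $\eta(1+2\log n)$. Fix a large $n$ and take $\eta$ small. The regularized objective is then still larger at $f_i$ than at every non-embedding. Maximizing it over the part of the unit sphere of $\mathcal S_n$ that lies in $\overline{\mathcal E_i}$ again gives a local maximum in $\mathcal E_i$.

## 5 EXAMPLES

Table 1 combines Theorem 1 with classical values of $e(M)$.

**Table 1.** Least $d$ for which the KPW distance is lossless, for any $p>1$.

| Data manifold | Least $d$ | Source for $e(M)$ |
|---|---|---|
| Ball in $\mathbb R^D$ | $D$ | elementary |
| Sphere $S^r$ or torus $(S^1)^r$ | $r+1$ | elementary |
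| Closed orientable surface | 3 | Hirsch (1976) |
| Closed non-orientable surface | 4 | Hirsch (1976), Whitney (1944) |
| Rotation group $SO(3)$ | 5 | Hantzsche (1938), Wall (1965) |
| $\mathbb{RP}^r$, $r$ a power of two | $2r$ | Milnor and Stasheff (1974) |
| Exotic 7-sphere | 9 | Smale (1962), Brieskorn (1966) |

**Images and rotations.** High-contrast image patches are commonly modeled by a Klein bottle (Carlsson et al., 2008), and orientations of a rigid body form $SO(3)$. In both cases $d=3$ is lossy for every kernel satisfying Assumption 1.

**Nonlinear versus linear projectors.** Encode $r\ge2$ angles by their sines and cosines, so that $M=(S^1)^r\subset\mathbb R^{2r}$. The difference set $M-M$ is a product of discs, so it contains a neighborhood of the origin. Hence no linear map to a lower dimension is injective on $M$. By Corollary 1, the linear projected Wasserstein distance is lossy for every $d<2r$. The KPW distance is already lossless at $d=r+1$.

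**Smooth structure.** The threshold is 8 for the standard 7-sphere and 9 for an exotic one. The KPW distance can therefore behave differently on homeomorphic manifolds.

## 6 CONCLUSION

For $p>1$, the least projected dimension at which the KPW distance is equivalent to the Wasserstein distance is the embedding dimension of the data manifold. For $e(M)\le d<2r$, the different ways of embedding the manifold can appear as local maxima.

Three questions remain. First, we do not claim that $\kappa$ is optimal, and the best exponent may depend on the kernel. Second, our samples are worst-case constructions, and we do not know when random samples show the same effects. Third, our results concern the distance and its optimization. Their consequences for the power of the permutation test are open.

## APPENDIX A: PRELIMINARY TECHNICAL RESULTS

**Theorem 4 (Whitney, 1944; Hirsch, 1976).** *We have $e(M)\le2r$. The embeddings form an open subset of $C^1(M,\mathbb R^d)$.*

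**Theorem 5 (Whitehead's Triangulation Theorem; Munkres, 1966).** *A compact smooth manifold, with or without boundary, is the image of a finite simplicial complex under a homeomorphism that restricts to a smooth embedding on each closed simplex.*

For a connected submanifold of $\mathbb R^D$, this homeomorphism is bi-Lipschitz. Indeed, in either space any two points are joined by a curve whose length is at most a constant times their distance. Cutting the curve at its last exits from simplices gives a chain in which consecutive points share a simplex, and the map is bi-Lipschitz on each simplex.

**Theorem 6 (Milnor, 1950; Schubert, 1954).** *A regular $C^2$ knot of type $\mathcal K$ has total curvature at least $2\pi b(\mathcal K)$. Bridge numbers of knots are unbounded.*

By the gluing lemma, every coupling of $f\#\mu$ and $f\#\nu$ lifts to a coupling of $\mu$ and $\nu$; see also Paty and Cuturi (2019). Hence
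$$W_p^p(f\#\mu,f\#\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|f(x)-f(y)|^p\,\mathrm d\pi\ \ge\ \lambda(f)^p\,W_p^p(\mu,\nu).\tag{1}$$

If $M$ is closed, put $M_1=M$. Otherwise, obtain $M_1$ by removing a collar half as wide as the one removed for $M_0$. By compactness, there is $\rho_0>0$ with the following properties.

- **(G1)** Geodesics of length at most $\rho_0$ starting in $M_1$ exist in the interior of $M$. Those starting in $M_0$ stay in $M_1$. On such a geodesic, each chord is at least half as long as its arc.
- **(G2)** If $x\in M_1$, $y\in M$ and $|x-y|\le\rho_0$, then a geodesic of length at most $2|x-y|$ joins $x$ to $y$.
- **(G3)** The nearest-point projection $\operatorname{pr}$ onto $M$ is smooth near the closed $\rho_0$-neighborhood of $M_1$ in $\mathbb R^D$.

## APPENDIX B: TECHNICAL PROOFS IN SECTION 3

In B.1–B.4, constants depend only on $M$ and $p$. A set is *$\Lambda$-connected* if any two of its points are joined within it by a curve of length at most $\Lambda$.

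### B.1 Relaying One Point

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $A,B\subset M$ be nonempty, disjoint and $\Lambda$-connected. Let $0<h\le1\le\Lambda$ and $n\ge C_0h^{-r}$. Then there are samples $x^n,y^n$, differing in exactly one point, such that every 1-Lipschitz $f$ satisfies*
$$n^{1/p}W_p(\hat\mu_n,\hat\nu_n)\ge\operatorname{dist}(A,B),$$
$$n^{1/p}W_p(f\#\hat\mu_n,f\#\hat\nu_n)\le\operatorname{dist}(f(A),f(B))+14(\Lambda h^{p-1})^{1/p}.$$

*Proof.* Take maximal $h$-separated sets $S_A\subset A$ and $S_B\subset B$. For suitable $C_0$, they contain at most $n-1$ points in total. List all these points, with repetitions if needed, as $x_i=y_i$ for $i<n$. Choose $x_n\in S_A$ and $y_n\in S_B$. Every coupling moves mass at least $1/n$ from $A$ to $B$, which gives the first bound.

Fix $a\in A$ and $b\in B$. Mark points at spacing at most $h$ on a curve in $A$ from $x_n$ to $a$, and move each to a nearest point of $S_A$. After erasing loops, we have a chain of distinct points from $x_n$ to within $h$ of $a$. It has at most $2\Lambda/h$ steps, each of length at most $3h$. Construct a similar chain in $S_B$ from within $h$ of $b$ to $y_n$.

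Concatenate the chains as $z_0=x_n,\dots,z_k=y_n$. Moving mass $1/n$ from each $z_{j-1}$ to $z_j$, and leaving all other mass in place, couples $\hat\mu_n$ with $\hat\nu_n$. By Minkowski's inequality,
$$n^{1/p}W_p(f\#\hat\mu_n,f\#\hat\nu_n)\le|f(a)-f(b)|+2h+3h(4\Lambda/h)^{1/p}.$$
Now use $h\le(\Lambda h^{p-1})^{1/p}$ and take the infimum over $a$ and $b$. ∎

### B.2 Two Interlaced Sets

Here $r\ge2$, and $1/\delta$ is a sufficiently large integer.

**Lemma 2.** *There are constants $0<c_1\le C_1$ and, for each $\delta$, sets $A_0,B_0\subset M_1$ with the following properties. Both sets are $C_1\delta^{1-r}$-connected, every point of $M_1$ is within $C_1\delta$ of each set, and $\operatorname{dist}(A_0,B_0)\ge c_1\delta$.*

*Proof.* Triangulate $M_1$ by Theorem 5, and realize the $V$ vertices as the standard basis of $\mathbb R^V$. The bi-Lipschitz map $t\mapsto t/\|t\|_\infty$ carries the complex onto a union $Q$ of $r$-dimensional faces of $[0,1]^V$. It suffices to construct the sets in $Q$.

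The grid $\delta\mathbb Z^V$ divides $Q$ into $O(\delta^{-r})$ cubes of dimension $r$. Since $Q$ is a connected topological manifold, each facet lies in at most two cubes, and the graph of cubes sharing a facet is connected. Fix a spanning tree of this graph.

For each tree edge, join the centers of its two cubes to the center of their common facet. Let $B_0$ be the union of these segments, which is connected. Let $A_0$ consist of all vertices of the cubes and all their edges that miss $B_0$.

Every point of $B_0$ has at least $r-1$ coordinates outside $\delta\mathbb Z$. In particular $A_0$ and $B_0$ are disjoint. If $r\ge3$, then $A_0$ is the whole 1-skeleton and is connected.

If $r=2$, the omitted edges are exactly the facets corresponding to tree edges. Suppose $A_0$ is disconnected, and consider the edges of the 1-skeleton with exactly one endpoint in a given component. There is at least one such edge, and all are omitted. Every square has an even number of them. They therefore correspond to a nonempty set of tree edges with all degrees even, which is impossible. So $A_0$ is connected in this case too.

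Both sets meet every cube and have total length $O(\delta^{1-r})$. They are disjoint subgraphs of the grid $(\delta/2)\mathbb Z^V$, so their distance is at least $\delta/2$. ∎

**Lemma 3.** *There are constants $c_2,C_2>0$ and $q\in(0,1)$ and, for each $\delta$, random sets $A,B\subset M$ with the following properties.*

*(i) Both sets are always $C_2\delta^{1-r}$-connected, and $\operatorname{dist}(A,B)\ge c_2\delta$.*

*(ii) Suppose $a_1,b_1,\dots,a_T,b_T\in M_1$ are pairwise at least $C_2\delta$ apart. With probability at least $1-(1-q)^T$, some $j$ satisfies $a_j\in A$ and $b_j\in B$.*

*Proof.* Let $R$ be a large constant. To the points of the grid $R\delta\mathbb Z^D$, attach independent vectors uniform on the ball of radius $2C_1\delta$ about the origin. Let $u:\mathbb R^D\to\mathbb R^D$ be their multilinear interpolation. Then $|u|\le2C_1\delta$, and $u$ is $(4C_1\sqrt D/R)$-Lipschitz.

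For $x\in M_1$, put $\Psi(x)=\operatorname{pr}(x+u(x))$. We have
$$\Psi(x)-x=\int_0^1\operatorname{pr}'(x+tu(x))\,u(x)\,\mathrm dt.$$
By (G3), $\operatorname{pr}'$ is bounded and Lipschitz on the region involved. Thus $\Psi-\mathrm{id}$ has Lipschitz constant at most $C(\delta+1/R)$. Fix $R$ so that this is at most $1/2$ for small $\delta$. Then
$$\tfrac12|x-y|\le|\Psi(x)-\Psi(y)|\le\tfrac32|x-y|.$$

Let $A$ consist of the points joined to $\Psi(A_0)$ by a curve in $M$ of length at most $c_1\delta/8$. Define $B$ from $B_0$ in the same way. Property (i) holds with $c_2=c_1/4$ and any large $C_2$.

Given $a\in M_1$, choose $z\in A_0$ with $|a-z|\le C_1\delta$, and a grid cube containing $z$. Consider the event that the vectors at all $2^D$ corners of this cube lie within $c_1\delta/32$ of $a-z$. Its probability is
$$q_0=\big(c_1/(64C_1)\big)^{D2^D}.$$
On this event $|z+u(z)-a|\le c_1\delta/32$. Since $\Psi(z)$ is a nearest point of $M$ to $z+u(z)$, it follows that $|\Psi(z)-a|\le c_1\delta/16$. By (G2), $a\in A$.

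The same argument applies to membership in $B$. Each event involves only grid points within $(C_1+R\sqrt D)\delta$ of the given point. If $C_2>2(C_1+R\sqrt D)$, the events for the $2T$ points in (ii) are independent. So (ii) holds with $q=q_0^2$. ∎

### B.3 Proof of Theorem 2

Put $s=C_2\delta$ and $T=\lceil(8r+1)q^{-1}\log(1/\delta)\rceil$. By homogeneity, we consider only maps with $\|f\|_{C^2}\le1$.

**Step 1: Fixing the sets.** A *ladder* is a list
$$a_j=\exp_a(jv),\qquad b_j=\exp_b(jw),\qquad j=1,\dots,T,$$
where $a,b\in M_1$ and $T|v|,T|w|\le\rho_0$, such that the $2T$ points lie in $M_1$ and are pairwise at least $s$ apart.

The parameters $(a,Tv,b,Tw)$ range over a fixed compact subset of a $4r$-dimensional manifold. Each point of the ladder is a Lipschitz function of them, with a constant independent of $j$ and $T$. Cover the parameter set by $O(\delta^{-8r})$ pieces whose diameters are a small multiple of $\delta^2$. Select one ladder from each piece that contains one. Every ladder is then pointwise within $\delta^2$ of a selected ladder.

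By Lemma 3, the probability that some selected ladder has no $j$ with $a_j\in A$ and $b_j\in B$ is at most
$$C\delta^{-8r}(1-q)^T\le C\delta<1.$$
Fix $A,B$ for which this does not happen. For every ladder and every 1-Lipschitz $f$,
$$\operatorname{dist}(f(A),f(B))\le\max_{j\le T}|f(a_j)-f(b_j)|+2\delta^2.\tag{2}$$

**Step 2: Small derivatives.** Choose a unit-speed geodesic $\gamma$ with $\gamma(0)\in M_0$ and $|(f\circ\gamma)'(0)|=\lambda_0(f)$. Since $Ts\to0$ as $\delta\to0$, property (G1) shows that
$$a_j=\gamma(4js),\qquad b_j=\gamma((4j+2)s)$$
form a ladder. On $[0,6Ts]$ we have $|(f\circ\gamma)'|\le\lambda_0(f)+6Ts$. Hence (2) gives
$$\operatorname{dist}(f(A),f(B))\le2s\big(\lambda_0(f)+6Ts\big)+2\delta^2\le C\delta\lambda_0(f)+C\delta^{5/4}.\tag{3}$$

**Step 3: Double points.** Suppose $d<2r$ and $f|_{M_0}$ is not an embedding. We claim that
$$\operatorname{dist}(f(A),f(B))\le C\delta^{5/4}.\tag{4}$$
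If $\lambda_0(f)\le\delta^{1/3}$, this follows from (3). Otherwise $f|_{M_0}$ is an immersion, so there are distinct $a,b\in M_0$ with $f(a)=f(b)$.

These points satisfy $|a-b|\ge\delta^{1/3}$. This is clear if $|a-b|>\rho_0$. Otherwise, (G2) joins them by a geodesic of length $t\le2|a-b|$. Taylor's formula gives
$$0=|f(b)-f(a)|\ge\delta^{1/3}t-t^2/2,$$
so $t\ge2\delta^{1/3}$.

The images of $f'(a)$ and $f'(b)$ are $r$-dimensional subspaces of $\mathbb R^d$. Since $d<2r$, they share a unit vector
$$\zeta=f'(a)v_0=f'(b)w_0,\qquad 1\le|v_0|,|w_0|\le\delta^{-1/3}.$$
Set $a_j=\exp_a(2jsv_0)$ and $b_j=\exp_b(2jsw_0)$. Both geodesic arcs have length at most
$$\ell=2Ts\delta^{-1/3}=O(T\delta^{2/3})=o(\delta^{1/3}).$$
Points on the same arc are at least $s$ apart by (G1). Points on different arcs are at least $\delta^{1/3}-2\ell\ge s$ apart. So the points form a ladder.

By Taylor's formula, both $f(a_j)$ and $f(b_j)$ are within $\ell^2/2$ of $f(a)+2js\zeta$. Therefore
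$$|f(a_j)-f(b_j)|\le\ell^2\le CT^2\delta^{4/3}\le C\delta^{5/4},$$
and (2) proves (4).

**Step 4: The samples.** Put $\beta=(5p/4+r-1)/(p-1)$. Given a large $n$, let $1/\delta$ be the largest integer with $C_0\delta^{-r\beta}\le n$. Since $\kappa=1/(4r\beta)$, we have $\delta^{1/4}\le Cn^{-\kappa}$.

Apply Lemma 1 with $h=\delta^\beta$ and $\Lambda=C_2\delta^{1-r}$. Then $(\Lambda h^{p-1})^{1/p}\le C\delta^{5/4}$, so
$$J_n(f)\le\frac{\operatorname{dist}(f(A),f(B))+C\delta^{5/4}}{c_2\delta}.$$
Inequality (3) gives the upper bound in (a), and (4) gives (b). The lower bound in (a) is (1). ∎

### B.4 Proofs of Theorem 1 and Corollary 1

Suppose $d\ge e(M)$. By openness of the set of embeddings and Assumption 1, some $g\in\mathcal H$ embeds $M$. Then $f=g/\|g\|_{\mathcal H}$ lies in $\mathcal F$ and has $\lambda(f)>0$. By (1), $\mathcal F$ is lossless.

Suppose $d<e(M)$ and $r\ge2$. Theorem 4 gives $d<2r$. No map embeds $M_0$ in $\mathbb R^d$, because $M_0$ is diffeomorphic to $M$. Thus Theorem 2(b) applies to every $f\in\mathcal F$.

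Finally, suppose $d<e(M)$ and $r=1$. Then $M$ is a closed curve and $d=1$. Parametrize it by arc length as $\gamma$, and put
$$A=\{\gamma(0)\},\qquad B=M\setminus\gamma((-\delta,\delta)).$$
For small $\delta$, these sets are $C$-connected and at least $\delta/2$ apart. If $\|f\|_{C^2}\le1$, the interval $f(B)$ contains $\frac12[f(\gamma(\delta))+f(\gamma(-\delta))]$, which is within $\delta^2/2$ of $f(\gamma(0))$. So (4) holds, and Step 4 applies with $r=1$. This proves Theorem 1.

Corollary 1 follows directly from (1) and Theorem 2(b). ∎

### B.5 Proof of Proposition 1

**(a)** Write points of $S^r$ as $(t,u)\in\mathbb R\times\mathbb R^r$. Whitney's immersion $(t,u)\mapsto(u,tu)$ identifies the two poles and no other points. The images of the tangent spaces at the poles are $\{(u,u)\}$ and $\{(u,-u)\}$, which meet only at zero.

Fix distinct $a_1,a_2,a_3\in S^r$. For $\{i,j,k\}=\{1,2,3\}$, precompose with a diffeomorphism to obtain an immersion $f_i$ that identifies only $a_j$ and $a_k$. For some $c>0$,
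$$|f_i(x)-f_i(y)|\ge c\min\big\{|x-y|,\ |x-a_j|+|a_k-y|,\ |x-a_k|+|a_j-y|\big\}.\tag{5}$$
This holds near the diagonal because $f_i$ is an immersion. It holds near $(a_j,a_k)$ and $(a_k,a_j)$ because the tangent images meet only at zero. It holds elsewhere by compactness.

Let $\varphi,\psi$ be continuous functions with $\varphi(x)-\psi(y)\le|x-y|^p$. Put $g(z)=\min_y\{\psi(y)+2^{p-1}|z-y|^p\}$. Then
$$\varphi(x)-g(z)\le2^{p-1}|x-z|^p,\qquad g(z)-\psi(y)\le2^{p-1}|z-y|^p.$$
All three inequalities persist when $\varphi,\psi,g$ are composed with a nondecreasing 1-Lipschitz function $\tau$. If $\tau(g(a_j))=\tau(g(a_k))$, they combine with (5) to give
$$\tau(\varphi(x))-\tau(\psi(y))\le C|f_i(x)-f_i(y)|^p.\tag{6}$$

Relabel so that $g(a_1)\le g(a_2)\le g(a_3)$. Then (6) holds for $i=1$ with $\tau_1(t)=\min\{t,g(a_2)\}$, and for $i=3$ with $\tau_3(t)=t-\tau_1(t)$. Integrate each inequality against its optimal coupling in (1), and add:
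$$\int\varphi\,\mathrm d\mu-\int\psi\,\mathrm d\nu\le2C\max_iW_p^p(f_i\#\mu,f_i\#\nu).$$
Kantorovich duality proves (a).

**(b)** Each point of $M$ has a compact neighborhood $U$ inside the domain of a chart $\phi$. Let $\chi$ be a smooth function compactly supported in that domain and equal to 1 near $U$. The map $F=(\chi\phi,\chi):M\to\mathbb R^{r+1}\subset\mathbb R^d$ is an immersion near $U$, and it identifies no point of $U$ with any other point. By compactness,
$$|F(x)-F(y)|\ge c|x-y|\qquad(x\in U,\ y\in M).$$
Such an inequality survives small $C^1$ perturbations and rescaling, so it holds for some element of $\mathcal F$.

Cover $M$ by the interiors of finitely many such sets $U_i$, with maps $f_i\in\mathcal F$ and a subordinate smooth partition of unity $\chi_i$. Let $g$ be 1-Lipschitz and vanish at some point. Each $g_i=\chi_ig$ is $C$-Lipschitz and vanishes outside $U_i$. Hence $|g_i(x)-g_i(y)|\le C|f_i(x)-f_i(y)|$ on $M\times M$. By (1),
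$$\int g\,\mathrm d(\mu-\nu)\le C\sum_iW_1(f_i\#\mu,f_i\#\nu).$$
Taking the supremum over $g$ proves (b). ∎

## APPENDIX C: TECHNICAL PROOFS IN SECTION 4

### C.1 Proof of Theorem 3

Each $\mathcal E_i$ is a component of an open subset of a Banach space. It is therefore open, and its boundary consists of non-embeddings. It is also invariant under positive scaling, so Assumption 1 provides $g_i\in\mathcal F\cap\mathcal E_i$. Put $c=\min_i\lambda(g_i)>0$.

Take $n$ so large that the bound $\varepsilon_n=CLn^{-\kappa}$ of Theorem 2(b) is less than $c$. Then $J_n(g_i)\ge c$, and
$$f\in\mathcal F,\quad J_n(f)>\varepsilon_n\quad\Longrightarrow\quad f\text{ is an embedding}.\tag{7}$$

Every sequence in $\mathcal F$ has a subsequence that converges weakly, and hence pointwise, to an element of $\mathcal F$. By the $C^2$ bound and the Arzelà–Ascoli theorem, this subsequence converges in $C^1(M,\mathbb R^d)$. Since $J_n$ is continuous under uniform convergence, it attains its maximum over $\mathcal F\cap\overline{\mathcal E_i}$ at some $f$. As $J_n(f)\ge c$, (7) gives $f\in\mathcal E_i$.

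Let $f_i$ be the orthogonal projection of $f$ onto $\mathcal S_n$. By the reproducing property, $f-f_i$ vanishes at every sample point. The segment from $f$ to $f_i$ therefore lies in $\mathcal F$, and $J_n$ is constant on it. By (7), the segment consists of embeddings. Hence $f_i\in\mathcal E_i$, and $f_i$ also maximizes $J_n$ over $\mathcal F\cap\mathcal E_i$.

Homogeneity of $J_n$ forces $\|f_i\|_{\mathcal H}=1$. The restriction map $\mathcal H\to C^1(M,\mathbb R^d)$ is continuous, so $\mathcal F\cap\mathcal E_i$ is relatively open in $\mathcal F$. Thus $f_i$ is a local maximizer. Finally, a path that leaves $\mathcal E_i$ meets its boundary, where $J_n\le\varepsilon_n$. ∎

### C.2 Proof of Corollary 2

Here $r=2$ and $e(M)=3=d<2r$. Map $M$ onto the boundary of a thin tube around a knot of type $\mathcal K$, sending $\Gamma$ to a parallel copy of the knot. Knot type is locally constant in the $C^1$ topology. So every embedding in the same isotopy class sends $\Gamma$ to a knot of type $\mathcal K$. Let $f=f_{\mathcal K}$ be the local maximizer that Theorem 3 provides in this class.

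Parametrize $\Gamma$ by arc length as $\gamma$. Then $|(f\circ\gamma)'|\ge\lambda_0(f)$. Also $|(f\circ\gamma)''|\le CL$, where $C$ accounts for the geodesic curvature of $\Gamma$. Theorem 6 gives
$$2\pi b(\mathcal K)\le\int\frac{|(f\circ\gamma)''|}{|(f\circ\gamma)'|}\,\mathrm dt\le\frac{CL}{\lambda_0(f)}.$$
By Theorem 2(a), $J_n(f)\le CL/b(\mathcal K)$ once $n^{-\kappa}\le1/b(\mathcal K)$.

Fix one embedding $g\in\mathcal F$, independently of $\mathcal K$ and $n$. By (1), $\sup_{\mathcal F}J_n\ge\lambda(g)>0$. Dividing the two bounds proves the corollary. ∎
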